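\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SOL}{{\rm SOL}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ind}{{\rm ind}}
\newcommand{\Sq}{{\rm Sq}}
\newcommand{\Zp}{${\rm Z}^+$}

\begin{document}

\title{Local error bounds and Jacobian rank for generalized\\ tensor equations with a leading \Zp-tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of generalized tensor equations (GTEs) with a leading \Zp-tensor has a nonempty compact solution set. Local error bounds are used for such systems as a substitute for a nonsingular Jacobian. In this paper, we study how singular the Jacobian can then be. We consider systems of arbitrary order in $n$ variables for which a local error bound holds on all essential components of the solution set, that is, on the components of nonzero index. We prove that the least possible bound on the Jacobian rank along these components equals the least codimension of a connected closed submanifold of $\R^n$ with odd Euler characteristic. With the help of stable homotopy theory, we show that this number is at most $4\log_2 n$ for every $n\geq2$. For almost all $n$, it is at least $(\frac12-o(1))\log_2 n$. Moreover, when the error bound holds at every solution and the order and dimension are unrestricted, the possible solution sets are, up to diffeomorphism, exactly the closed manifolds with odd Euler characteristic.
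\end{abstract}

\section{Introduction}\label{Introd}

Write $\mathbb{T}_{l,n}$ for the space of real tensors of order $l$ and dimension $n$. A tensor $\mathcal{A}=(a_{i_1\cdots i_l})\in\mathbb{T}_{l,n}$ acts on $x\in\R^n$ by
$$(\mathcal{A}x^{l-1})_i=\sum_{i_2,\ldots,i_l=1}^n a_{ii_2\cdots i_l}x_{i_2}\cdots x_{i_l}.$$
A system of generalized tensor equations (GTEs) of order $m$ has the form
\begin{equation}\label{GTE}
F(x):=\mathcal{A}_1x^{m-1}+\mathcal{A}_2x^{m-2}+\cdots+\mathcal{A}_{m-1}x-b=0,
\end{equation}
with $\mathcal{A}_i\in\mathbb{T}_{m-i+1,n}$ and $b\in\R^n$. Every polynomial map $\R^n\to\R^n$ of degree $m-1$ can be written in this way. Ding and Wei \cite{DW} treated the case of a single nonsingular M-tensor and a positive vector $b$. Yan, Ling, Ling and He \cite[Theorem 3.4]{YLLH} used degree theory to show that the solution set of \eqref{GTE} is nonempty and compact whenever $\mathcal{A}_1$ is a \Zp-tensor. A related argument for complementarity problems is due to Gowda \cite{Gowda}.

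To compute a solution, the authors of \cite{YLLH} apply a Levenberg--Marquardt method. Following Yamashita and Fukushima \cite{YF}, they base its quadratic convergence on a local error bound instead of a nonsingular Jacobian; see \cite{AAFV} for weaker conditions of this kind. Their Example 4.1 illustrates the difference by a system with an error bound and a Jacobian of rank one. However, that system has a singular leading tensor and a line of solutions, so their existence theorem does not cover it. It is therefore natural to ask how much degeneracy an error bound allows when the leading tensor is a \Zp-tensor. The closest result we know is that of Behling and Iusem \cite{BI}: under an error bound, the solution set is locally a manifold along which the Jacobian has constant rank. Being local, it does not restrict the value of that rank.

In this paper, we answer the question for the essential components of the solution set, which are the components detected by the degree. Let $\rho(n)$ be the least $r$ such that some system in $n$ variables, of any order and with a leading \Zp-tensor, has a local error bound and Jacobian rank at most $r$ on all its essential components. Our first contribution is the identity
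$$\rho(n)=\min\{\,n-\dim M:\ M\subset\R^n\text{ a connected closed submanifold},\ \chi(M)\text{ odd}\,\}.$$
Our second and main contribution is the estimate
\begin{equation}\label{mainest}
\Big(\frac12-\delta\Big)\log_2n\ \leq\ \rho(n)\ \leq\ 4\log_2n .
\end{equation}
Here the upper bound holds for every $n\geq2$, and for each $\delta>0$ the lower bound holds outside a set of integers of density zero. The systems that give the upper bound have the leading term $\|x\|^{m-2}x$. They also have inessential solutions, at which no error bound is claimed. If the leading tensor is only required to be positive semidefinite, we obtain the same rank for $n\geq3$ with a connected solution set and a global error bound. Thirdly, for \Zp-systems with an error bound at every solution, we strengthen ``nonempty and compact'' to ``a closed manifold with odd Euler characteristic'', and we show that every such manifold occurs.

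The topological tools are classical. The lower bound is a calculation with Wu classes in the manner of Massey \cite{Massey}; restrictions of this type on manifolds of small codimension were studied by R.~L.~W. Brown \cite{RBrown} and Stong \cite{Stong}. The upper bound combines the product embedding of Sanderson and Schwarzenberger \cite{SS}, also used in \cite{RBrown}, with the construction of Mahowald's elements $\eta_j$ \cite{Mahowald}. The passage from manifolds to polynomials rests on a theorem of Akbulut and King \cite{AK}. We are not aware of an earlier statement of the logarithmic upper bound, even in its purely topological form.

Section \ref{Prelim} fixes the definitions. Section \ref{Necessary} derives the restrictions that an error bound places on the solution set. Section \ref{Realize} constructs GTEs with prescribed solutions, and Section \ref{Rank} proves \eqref{mainest}. Section \ref{Concl} lists what remains open.

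\medskip
\noindent{\bf Notation}. We write $\SOL$ for the solution set of \eqref{GTE}, $F'(x)$ for the Jacobian, and $\|\cdot\|$ for the Euclidean norm. The homogeneous part of highest degree of a polynomial $q$ is $q_{\rm top}$. The number of ones in the binary expansion of an integer $a\geq0$ is $\alpha(a)$. A closed manifold is smooth, compact and without boundary, and its components may have different dimensions. Its Euler characteristic is $\chi$. Homology and cohomology have coefficients in $\mathbb{F}_2$. We use \cite{Hirsch,MS,BCR} for standard facts on degrees, characteristic classes and real algebraic sets, respectively.

\section{Preliminaries}\label{Prelim}

In this section, we recall two definitions and introduce the quantities to be compared.

\begin{definition}[\cite{YLLH}]
A tensor $\mathcal{A}\in\mathbb{T}_{m,n}$ is a \Zp-tensor if $\mathcal{A}x^{m-1}+tx\neq0$ whenever $x\neq0$ and $t\geq0$.
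\end{definition}

For even $m$, let $\mathcal{E}$ be the symmetric tensor with $\mathcal{E}x^{m-1}=\|x\|^{m-2}x$. It is a \Zp-tensor. Since this map is the gradient of the strictly convex function $\|x\|^m/m$, the tensor $\mathcal{E}$ is even a strong P-tensor in the sense used in \cite{YLLH}.

\begin{definition}[\cite{YF}]
The local error bound holds at $\bar x\in\SOL$ if there is $c>0$ such that $\|F(x)\|\geq c\,\dist(x,\SOL)$ for all $x$ near $\bar x$. It holds on a subset of $\SOL$ if it holds at each point of that subset.
\end{definition}

We will use the following condition at infinity: for some $R>0$,
\begin{equation}\label{infty}
F(x)+tx\neq0\qquad\text{whenever }\|x\|\geq R\text{ and }t\geq0 .
\end{equation}
In the terminology of \cite{YLLH}, it says that $\SOL$ is bounded and $F$ has no exceptional family of elements. As shown there, it holds when $\mathcal{A}_1$ is a \Zp-tensor. Indeed, if $F(x^i)+t_ix^i=0$ with $t_i\geq0$ and $\|x^i\|\to\infty$, then dividing by $\|x^i\|^{m-1}$ and passing to a subsequence gives $\mathcal{A}_1\bar x^{m-1}+\bar t\bar x=0$ with $\|\bar x\|=1$ and $\bar t\geq0$.

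Under \eqref{infty}, the set $\SOL$ is compact and algebraic, so it has finitely many connected components.

\begin{definition}
Suppose that \eqref{infty} holds, and let $K$ be a connected component of $\SOL$. Its index is $\ind(K)=\deg(F,\Omega,0)$, where $\Omega$ is a bounded open set containing $K$ with $\overline\Omega\cap\SOL=K$. We call $K$ essential if $\ind(K)\neq0$.
\end{definition}

Every sufficiently small continuous perturbation of $F$ has a zero near each essential component. By \eqref{infty}, the linear homotopy from $F$ to the identity has no zero on $\|x\|=R$. Hence
\begin{equation}\label{sum}
\sum_K\ind(K)=1,
\end{equation}
and essential components exist.

\begin{definition}
Let $\rho(n)$ be the least integer $r$ for which there is a system \eqref{GTE} in $n$ variables, of any order and with a leading \Zp-tensor, such that the local error bound and the inequality ${\rm rank}\,F'(x)\leq r$ hold on every essential component. Let $e(n)$ be the least codimension of a connected closed submanifold of $\R^n$ with odd Euler characteristic.
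\end{definition}

The map $F(x)=x$ and a single point show that $\rho(n)\leq n$ and $e(n)\leq n$.

\begin{exam}
Both of the following systems have the leading tensor $\mathcal{E}$. For $F(x)=\|x\|^2x$, the Jacobian vanishes at the only solution. Thus no positive lower bound on the rank holds without the error bound. For $F(x)=(\|x\|^2-1)x$, the error bound holds at all solutions, and the rank is one on the unit sphere and $n$ at the origin. Thus a lower bound that grows with $n$ can only concern some component.
\end{exam}

\section{Solution sets under a local error bound}\label{Necessary}

In this section, we show that an error bound forces a component with odd Euler characteristic. We begin with the local structure, which is known \cite{BI}. A short proof is included.

\begin{lemma}\label{manifold}
If the local error bound holds at $\bar x$, then $\SOL$ is a smooth submanifold near $\bar x$, and its tangent space at $\bar x$ is $\ker F'(\bar x)$.
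\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the range of $F'(\bar x)$. Near $\bar x$, the set $Z=\{x:\Pi F(x)=0\}$ is a submanifold that contains $\SOL$ and has the stated tangent space. The derivative of $(I-\Pi)F$ vanishes at $\bar x$, so this map is $(c/2)$-Lipschitz near $\bar x$. Let $x\in Z$ be close to $\bar x$, and let $y$ be a solution nearest to $x$. Then
$$c\|x-y\|\leq\|F(x)\|=\|(I-\Pi)(F(x)-F(y))\|\leq\tfrac c2\|x-y\|.$$
Hence $x=y\in\SOL$.
\end{proof}

Let $K\subset\R^n$ be a connected closed submanifold of dimension $k$ with normal bundle $N$. The points of a thin tube $T$ around $K$ are uniquely written as $x+v$ with $x\in K$ and $v\in N_x$. For a smooth family $B$ of injective linear maps $B_x:N_x\to\R^n$, put
$$G_B(x+v)=B_xv,\qquad d(B)=\deg(G_B,{\rm int}\,T,0).$$

\begin{lemma}\label{index}
{\rm (i)} For every $B$, we have $d(B)\equiv\chi(K)\pmod 2$.

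{\rm (ii)} If $k=0$, both values $d(B)=\pm1$ occur. If $k$ is odd, the value $0$ occurs. If $k>0$ is even, every integer congruent to $\chi(K)$ modulo $2$ occurs.
\end{lemma}

\begin{proof}
The case $k=0$ is clear, so let $k>0$.

(i) Let $E_x$ be the orthogonal complement of $B_xN_x$, and let $u$ be a small regular value of $G_B$. The solutions of $B_xv=u$ correspond to the zeros of the section of $E$ obtained by projecting $u$, and these zeros are nondegenerate. Thus $d(B)\equiv w_k(E)[K]$. Both $E\oplus N$ and $TK\oplus N$ are trivial. Hence $w_k(E)[K]=w_k(TK)[K]\equiv\chi(K)$.

(ii) If $B$ is the inclusion, then $G_B$ points outward on $\partial T$. The Poincar\'e--Hopf theorem gives $d(B)=\chi(T)=\chi(K)$, which is $0$ for odd $k$.

Now let $k$ be even. After a homotopy of $B$, there are a disc $D\subset K$, a trivialization of $N$ over $D$, and a basis $e_1,\ldots,e_n$ of $\R^n$ such that $B_xv=\sum_iv_ie_{k+i}$ on $D$. Let $S^k$ be the coordinate unit sphere in the span of $e_1,\ldots,e_{k+1}$. Given an integer $t$, choose a smooth map $\varphi:D\to S^k$ that equals $e_{k+1}$ near $\partial D$, has degree $t$, and has $\pm e_1$ as regular values. Over $D$, replace $B$ by
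$$v\mapsto v_1\varphi(x)+\sum_{i\geq2}v_ie_{k+i}.$$
We compute the degree at $\varepsilon e_1$ for small $\varepsilon>0$. Before the change, this point has no preimage over $D$. Afterwards, its preimages over $D$ are given by $\varphi(x)=\pm e_1$ and $v=(\pm\varepsilon,0,\ldots,0)$. Up to a fixed sign, each contributes the local degree of $\varphi$ times the sign of $v_1^k$. Since $k$ is even, $d(B)$ changes by $\pm2t$.
\end{proof}

\begin{theorem}\label{odd}
Suppose that \eqref{infty} holds, as it does when $\mathcal{A}_1$ is a \Zp-tensor.

{\rm (i)} If the local error bound holds on all essential components, then one of them is a closed submanifold $K$ with $\chi(K)$ odd, and ${\rm rank}\,F'(x)=n-\dim K$ on $K$.

{\rm (ii)} If the local error bound holds at every solution, then $\SOL$ is a closed submanifold and $\chi(\SOL)$ is odd.
\end{theorem}

\begin{proof}
Let $K$ be a component on which the error bound holds. By Lemma \ref{manifold}, it is a closed submanifold, the rank of $F'$ on $K$ equals its codimension, and $B_x=F'(x)|_{N_x}$ is injective. Since $F(x+v)=B_xv+O(\|v\|^2)$, the linear homotopy from $F$ to $G_B$ has no zero on the boundary of a sufficiently thin tube. Lemma \ref{index} gives $\ind(K)=d(B)\equiv\chi(K)\pmod2$. Both assertions now follow from \eqref{sum}.
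\end{proof}

To bound the codimension, we use the total Wu class $v=1+v_1+v_2+\cdots$ of a closed $k$-dimensional manifold $M$. It is determined by $\Sq(v)=w(TM)$. For even $k$, it satisfies
\begin{equation}\label{wu1}
\chi(M)\equiv v_{k/2}^2[M]\pmod2 .
\end{equation}
Suppose that $TM\oplus\nu$ is stably trivial for a bundle $\nu$ of rank $r$, and write formally $w(\nu)=\prod_{i=1}^r(1+z_i)$. Then
\begin{equation}\label{wu2}
v=\prod_{i=1}^r(1+z_i+z_i^3+z_i^7+\cdots),
\end{equation}
where the symmetric expression on the right is read as a series in the classes $w_i(\nu)$. Indeed, $\Sq(z)=z(1+z)$ and $\Sq(z+z^2+z^4+\cdots)=z$. Therefore $\Sq$ maps the right-hand side to $\prod_i(1+z_i)^{-1}=w(TM)$.

\begin{lemma}\label{arith}
If a connected closed submanifold $M\subset\R^n$ of codimension $r$ has odd Euler characteristic, then
\begin{equation}\label{binary}
r\equiv n\pmod2\qquad\text{and}\qquad\alpha(n+r-2)\leq r-1 .
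\end{equation}
In particular, $r\geq2$ when $n\geq2$.
\end{lemma}

\begin{proof}
We have $r\geq1$ by compactness. The dimension $k=n-r$ is even because $\chi(M)\neq0$, and $v_{k/2}\neq0$ by \eqref{wu1}. The normal bundle $\nu$ of an embedding in Euclidean space has $w_r(\nu)=0$ \cite[Corollary 11.4]{MS}. Hence the part of degree $k/2$ of \eqref{wu2} is not divisible by $z_1\cdots z_r$. By symmetry, it contains a monomial without $z_r$. Thus $k/2$ is a sum of $r-1$ numbers of the form $2^a-1$ with $a\geq0$. It follows that $n+r-2=2(k/2+r-1)$ is a sum of $r-1$ powers of two.
\end{proof}

\begin{corollary}\label{lower}
Under the assumptions of Theorem \ref{odd}\,{\rm(i)}, the Jacobian rank $r$ on some essential component satisfies $r\geq e(n)$ and \eqref{binary}. In particular, if $n\leq3$, there is a solution with a nonsingular Jacobian.
\end{corollary}

\section{Existence of GTEs with prescribed solutions}\label{Realize}

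In this section, we prove converses to Theorem \ref{odd}. We say that polynomials $P_1,\ldots,P_l$ are \emph{regular along} a submanifold $V$ if they vanish on $V$ and their gradients span the normal space at each point of $V$.

\begin{proposition}\label{construct}
Let $V\subset\R^n$ be a closed submanifold with $\chi(V)$ odd, all of whose components have codimension at least two. Let $h$ be a polynomial whose zero set $Y$ is compact, possibly empty, and disjoint from $V$. Let $P_1,\ldots,P_l$ be regular along $V$, with common zero set $V\cup Y$, and put $q=\sum_iP_i^2$. Then there is a system \eqref{GTE} with the following properties.
\begin{itemize}
\item[{\rm(i)}] $\mathcal{A}_1x^{m-1}=\|x\|^{2L}q_{\rm top}(x)\,x$ for some integer $L$, and \eqref{infty} holds.
\item[{\rm(ii)}] $\SOL=V\cup Y$, and every component of $Y$ has index zero.
\item[{\rm(iii)}] The local error bound holds on $V$. If $Y=\emptyset$, then $\|F(x)\|\geq c\,\dist(x,\SOL)$ on all of $\R^n$ for some $c>0$.
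\end{itemize}
\end{proposition}

\begin{proof}
After rescaling, we may assume that $V\cup Y$ lies in the open unit ball. It suffices to obtain the leading term in (i) up to a positive factor.

{\bf Step 1.} We construct a continuous map with zero set $V$. By Lemma \ref{index}, we can choose a family $B$ on each component of $V$ so that the numbers $d(B)$ add up to $1$. Indeed, if some component has positive even dimension, we adjust the sum on that component. Otherwise $V$ has an odd number of isolated points. We then give these points signs with sum $1$, and give the other components the value $0$.

Remove disjoint thin open tubes around the components from the closed unit ball. The remaining manifold $W$ is connected, since all codimensions are at least two. The identity on the unit sphere and the maps $G_B$ on the tube boundaries define a map $\partial W\to\R^n\setminus\{0\}$ of total degree zero. By Hopf's extension theorem \cite[Chapter 5]{Hirsch}, it extends to $W$ without zeros. We obtain a continuous map $H:\R^n\to\R^n$ with zero set $V$, which equals $G_B$ on each tube and equals $x$ for $\|x\|\geq1$.

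{\bf Step 2.} We take $Y$ into account. Choose a compact semialgebraic neighborhood $U$ of $Y$ that lies in the open unit ball and misses $V$. Let $\theta\geq0$ be a continuous function with zero set $Y$, equal to $q$ near $Y$ and to $1$ outside $U$. Put $G=\theta H$. By the \L ojasiewicz inequality, $|h|^a\leq Cq$ on $U$ for some positive integer $a$. Set $R_0=q$ and $R_i=h^aP_i$ for $1\leq i\leq l$. We claim that there are continuous maps $G_i:\R^n\to\R^n$ and a constant $C'$ such that
\begin{equation}\label{ideal}
G=\sum_{i=0}^lR_iG_i,\qquad\qquad \sum_{i=0}^l|R_i(x)|\leq C'\|G(x)\|\quad\text{for }\|x\|\leq3 .
\end{equation}
By a partition of unity and compactness, it suffices to check both statements locally.

Near a point of $Y$, we have $G=R_0H$ with $H\neq0$, and every $R_i$ is $O(q)$. Near a point of $V$, we have $h\neq0$, so some of the $R_i$ are coordinates transverse to $V$. There $G$ is smooth and vanishes on $V$, so Hadamard's lemma gives the representation. The inequality holds because $\|G(x)\|$ is comparable to $\dist(x,V)$. Near any other point, $G=R_0\cdot(G/q)$ and $G\neq0$. This proves \eqref{ideal}.

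{\bf Step 3.} We pass to polynomials. Approximate each $G_i$ uniformly on $\|x\|\leq3$ by a polynomial map $Q_i$. By \eqref{ideal}, we can arrange that $F_0=\sum_iR_iQ_i$ satisfies $\|F_0-G\|\leq\|G\|/4$ at every point of this ball. Define
$$F(x)=F_0(x)+\big(\|x\|^2/4\big)^Lq(x)\,x .$$
We claim that, for large $L$,
\begin{equation}\label{close}
\|F(x)-G(x)\|\leq\tfrac12\|G(x)\|\quad(\|x\|\leq1),\qquad x^\top F(x)\geq\tfrac12\|x\|^2\quad(\|x\|\geq1).
\end{equation}
For $\|x\|\leq1$, the added term has norm at most $4^{-L}C'\|G(x)\|$. For $1\leq\|x\|\leq3$, we have $x^\top F_0(x)\geq\frac34\|x\|^2$, and the added term contributes a nonnegative amount. For $\|x\|\geq3$, the continuous semialgebraic functions $1/q$ and $\|F_0\|$ are bounded by a fixed power of $\|x\|$ \cite[Section 2.6]{BCR}. Since $\|x\|/2\geq3/2$ there, the added term dominates uniformly when $L$ is large. This proves \eqref{close}.

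For large $L$, the added term also supplies the leading term of $F$. Together with \eqref{close}, this gives (i) and $\SOL=V\cup Y$. Around a component of $Y$, the maps $F$, $G$ and $H$ have the same degree, by linear homotopies. This degree is zero because $H$ has no zero there. Finally, $\|F\|\geq\|G\|/2$ everywhere by \eqref{close}, which gives (iii).
\end{proof}

The polynomials needed in Proposition \ref{construct} are supplied by the following theorem.

\begin{theorem}[Akbulut and King {\cite[Theorem A]{AK}}]\label{AKthm}
Every connected closed submanifold of $\R^n$ can be moved by an arbitrarily small isotopy onto the set $V$ of nonsingular points of a real algebraic set $X\subset\R^n$.
\end{theorem}

In this situation, generators $P_1,\ldots,P_l$ of the ideal of $X$ are regular along $V$. The singular set $X\setminus V$ is algebraic, so it is the zero set of a polynomial $h$. Consequently, the polynomials
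\begin{equation}\label{graph}
P_1(x),\ \ldots,\ P_l(x),\ t\,h(x)-1
\end{equation}
have the common zero set $\{(x,1/h(x)):x\in V\}\subset\R^{n+1}$. This set is diffeomorphic to $V$, and they are regular along it.

\begin{theorem}\label{realize}
Let $n\geq2$, and let $M\subset\R^n$ be a connected closed submanifold with $\chi(M)$ odd.

{\rm (i)} There is a system \eqref{GTE} in $n$ variables with leading tensor $\mathcal{E}$ that has exactly one essential component. This component is diffeomorphic to $M$, and the local error bound holds on it.

{\rm (ii)} There is a system \eqref{GTE} in $n+1$ variables, satisfying \eqref{infty} and $x^\top\mathcal{A}_1x^{m-1}\geq0$ for all $x$, whose solution set is diffeomorphic to $M$ and for which $\|F(x)\|\geq c\,\dist(x,\SOL)$ holds everywhere with some $c>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{arith}, $M$ has codimension at least two. Take $X$, $V$, $P_i$ and $h$ as above. Part (ii) follows by applying Proposition \ref{construct} to the polynomials \eqref{graph}, with $Y=\emptyset$.

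For (i), translate so that $0\notin X$, and let $\iota(x)=x/\|x\|^2$. Choose an integer $d$ larger than the degrees of $h$ and of all $P_i$. Then
$$\tilde P_i(x)=\|x\|^{2d}P_i(\iota(x)),\qquad\tilde h(x)=\|x\|^{2d}h(\iota(x))$$
are polynomials that vanish at $0$. The zero set of $\tilde h$ is the compact set $Y=\iota(X\setminus V)\cup\{0\}$, which misses $\iota(V)$. The $\tilde P_i$ have the common zero set $\iota(V)\cup Y$ and are regular along $\iota(V)$. Moreover, $\tilde P_i$ equals $P_i(0)\|x\|^{2d}$ plus terms of lower degree, and some $P_i(0)$ is nonzero. Hence the top part of $\sum_i\tilde P_i^2$ is a positive multiple of $\|x\|^{4d}$.

Proposition \ref{construct} now gives, after division by a positive constant, a system with leading tensor $\mathcal{E}$. All components of $Y$ have index zero, so $\iota(V)$ has index one by \eqref{sum}.
\end{proof}

Combining Theorem \ref{realize}\,(i), Lemma \ref{manifold} and Corollary \ref{lower}, and noting that $\rho(1)=e(1)=1$, we obtain our first result.

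\begin{corollary}\label{equal}
For every $n\geq1$, we have $\rho(n)=e(n)$.
\end{corollary}

If the number of variables is free, the inessential components can be avoided without giving up the leading tensor $\mathcal{E}$. Thus Theorem \ref{odd}\,(ii) cannot be improved.

\begin{theorem}\label{character}
A closed manifold $M$ is diffeomorphic to the solution set of some system \eqref{GTE} with a leading \Zp-tensor and a local error bound at every solution if and only if $\chi(M)$ is odd. In that case, the leading tensor can be taken to be $\mathcal{E}$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{odd}\,(ii). For sufficiency, embed each component of $M$ in one Euclidean space with codimension at least two. Apply Theorem \ref{AKthm} and \eqref{graph} to each component, and translate the resulting sets so that they are disjoint. Their union $V$ is diffeomorphic to $M$. Form all products that contain one defining polynomial from each component. These products $P_i$ have the common zero set $V$ and are regular along $V$.

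Choose $R$ with $R-\|x\|^2>0$ on $V$. By Schm\"udgen's theorem \cite{Schm}, a polynomial that is positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials. Thus $R-\|x\|^2=\sum_j\sigma_j(x)^2$ on $V$. The graph of $(\sigma_j)_j$ over $V$ is the common zero set of
$$P_i(x),\qquad y_j-\sigma_j(x),\qquad(\|x\|^2+\|y\|^2-R)^d,$$
and these polynomials are regular along it. For large $d$, the sum of their squares has the top part $\|(x,y)\|^{4d}$. Proposition \ref{construct} with $Y=\emptyset$ completes the proof.
\end{proof}

The next example shows that the restriction $n\leq3$ in Corollary \ref{lower} is needed, even when the error bound holds at every solution.

\begin{exam}\label{veronese}
Let $n\geq4$. The symmetric $3\times3$ matrices $A$ with ${\rm tr}\,A=1$ and $A^2=A$ form a copy of $\RP^2$. The entries of $A^2-A$ are regular along it, because the kernel of $C\mapsto AC+CA-C$ is its tangent space. It lies on a sphere centered at $I/3$ in the five-dimensional affine space ${\rm tr}\,A=1$. We may therefore regard it as a subset of $S^4\subset S^n\subset\R^{n+1}$, defined by polynomials $P_i$ of degree at most two that are regular along it. After a rotation, it misses the north pole $e_{n+1}$. Put
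$$\tilde P_i(x)=(1+\|x\|^2)^2\,P_i\Big(\frac{2x}{1+\|x\|^2},\frac{\|x\|^2-1}{1+\|x\|^2}\Big),\qquad x\in\R^n .$$
These polynomials define a copy of $\RP^2$ in $\R^n$ and are regular along it. Their quartic parts are $P_i(e_{n+1})\|x\|^4$, and these are not all zero. Since $\chi(\RP^2)=1$, Proposition \ref{construct} gives a system with leading tensor $\mathcal{E}$ and a global error bound whose solution set is a projective plane. Its Jacobian has rank $n-2$ at every solution.
\end{exam}

\section{Least rank of the Jacobian}\label{Rank}

In this section, we estimate $e(n)$. The plan is to increase the ambient dimension by a constant factor while adding only two to the codimension. We begin with the product embedding of \cite{SS}.

\begin{lemma}\label{product}
Let $M$ be a closed $k$-dimensional manifold with $\chi(M)$ odd. Suppose that $TM\oplus\nu$ is stably trivial for a bundle $\nu$ of rank $c$. If $p+c>k$, then
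$$e(p+k+c)\leq e(p)+c .$$
\end{lemma}

\begin{proof}
Passing to a component, we may assume that $M$ is connected. Since $p+k+c\geq2k+1$, Whitney's theorem embeds $M$ in $\R^{p+k+c}$. The normal bundle is stably isomorphic to $\nu\oplus\R^p$. Both bundles have rank $p+c>k$, so they are isomorphic. Hence a tubular neighborhood of $M$ contains a copy of $M\times\R^p$. If $V\subset\R^p$ attains $e(p)$, then $M\times V$ is embedded with codimension $e(p)+c$. Its Euler characteristic $\chi(M)\chi(V)$ is odd.
\end{proof}

We need such manifolds $M$ of large dimension with $c=2$. To obtain them, we recall three results of stable homotopy theory. All spectra and stable maps in the next theorem are localized at the prime $2$.

\begin{theorem}\label{homotopy}
Let $s\geq2$ be a power of two, and let $D={\rm Conf}_s(\R^2)_+\wedge_{\Sigma_s}(S^7)^{\wedge s}$ be the $s$-th stable summand of $\Omega^2S^9$.
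\begin{itemize}
\item[{\rm(i)}] {\rm(Mahowald \cite{Mahowald})} The space $D$ has the homotopy type of a connected finite complex. Its reduced cohomology vanishes outside the degrees $7s,\ldots,8s-1$ and is one-dimensional in the degrees $7s$ and $8s-1$. There is a stable map $f:D\to S^0$ in whose mapping cone $\Sq^{8s}$ is nonzero on the class of degree zero.
\item[{\rm(ii)}] {\rm(Brown and Peterson \cite{BP}, Brown and Gitler \cite{BG})} The spectrum $\Sigma^{-7s}D$ is the Brown--Gitler spectrum $B(s/2)$. Consequently, for every pointed CW complex $Z$ and every $i\leq s+1$, the map $\pi^{S}_{7s+i}(D\wedge Z)\to\widetilde H_i(Z)$ induced by the generator of $H^{7s}(D)$ is onto.
\item[{\rm(iii)}] {\rm(Kahn and Priddy \cite{KP})} There is a stable map $\lambda:\RP^\infty\to S^0$ through which every stable map from a connected finite complex to $S^0$ factors.
\end{itemize}
\end{theorem}

The proof of the next proposition amounts to lifting Mahowald's elements to $\RP^\infty\wedge\RP^\infty$. This idea is not ours; for the relation of these elements to projective spaces and the double transfer, see \cite{HK,Minami}. We derive the form that we need and then compute the Euler characteristic.

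\begin{proposition}\label{blocks}
For every $j\geq2$, there are a closed manifold $M$ of dimension $2^j-2$ with $\chi(M)$ odd and a bundle $\nu$ of rank two such that $TM\oplus\nu$ is stably trivial.
\end{proposition}

\begin{proof}
For $j=2,3$, take the hypersurfaces $\RP^2\subset\RP^3$ and $\RP^6\subset\RP^7$. The ambient manifolds are parallelizable, so we may take for $\nu$ the sum of the normal line bundle and a trivial line bundle.

Let $j\geq4$ and $s=2^{j-3}$. Denote the generators of $H^{7s}(D)$, $H^{8s-1}(D)$ and $H^1(\RP^\infty)$ by $u$, $\omega$ and $z$. By Theorem \ref{homotopy}\,(ii) with $Z=\RP^\infty$ and $i=s$, there is a stable map
$$g:S^{8s}\to D\wedge\RP^\infty\qquad\text{with}\qquad g^*(u\otimes z^s)\neq0 .$$
We have $z^s=\vartheta z$ for the operation $\vartheta=\Sq^{s/2}\cdots\Sq^2\Sq^1$, which has degree $s-1$. Steenrod operations of positive degree vanish on a sphere. The Cartan formula therefore gives $g^*(u\otimes\vartheta z)=g^*(\bar\vartheta u\otimes z)$, where $\bar\vartheta$ is the conjugate of $\vartheta$ in the Steenrod algebra. Thus $\bar\vartheta u$ is a nonzero class of degree $8s-1$. It must be $\omega$, so
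\begin{equation}\label{gtop}
g^*(\omega\otimes z)\neq0 .
\end{equation}

By Theorem \ref{homotopy}\,(iii), we can write $f=\lambda\tilde f$ with $\tilde f:D\to\RP^\infty$. This factorization gives a map from the mapping cone of $f$ to that of $\lambda$, which is the identity on $S^0$. By Theorem \ref{homotopy}\,(i) and the naturality of $\Sq^{8s}$, this map is nonzero on cohomology in degree $8s$. Hence $\tilde f^*(z^{8s-1})=\omega$. Also $\tilde f^*(z)=0$, since $H^1(D)=0$.

Consider $\psi=(\tilde f\wedge1)g:S^{8s}\to\RP^\infty\wedge\RP^\infty$. After multiplication by an odd integer, it is a stable map of unlocalized spectra. Write $z_1,z_2$ for the generators of the two factors. By \eqref{gtop},
\begin{equation}\label{numbers}
\psi^*(z_1^{8s-1}z_2)\neq0,\qquad\psi^*(z_1z_2^{8s-1})=0 .
\end{equation}

The space $\RP^\infty\wedge\RP^\infty$ is the Thom space of the sum of the two tautological line bundles over $\RP^\infty\times\RP^\infty$, and its Thom class is $z_1z_2$. The Pontryagin--Thom construction turns $\psi$ into a closed manifold $M$ of dimension $8s-2$ with a map to $\RP^\infty\times\RP^\infty$. The pullback $\nu$ of this sum is a stable normal bundle of $M$. Moreover, \eqref{numbers} becomes
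$$z_1^{8s-2}[M]=1,\qquad z_2^{8s-2}[M]=0 .$$
The equation $(2^a-1)+(2^b-1)=4s-1$ forces $\{2^a,2^b\}=\{1,4s\}$. Hence \eqref{wu2} gives $v_{4s-1}=z_1^{4s-1}+z_2^{4s-1}$. By \eqref{wu1},
$$\chi(M)\equiv(z_1^{8s-2}+z_2^{8s-2})[M]=1\pmod2 .\qedhere$$
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
{\rm (i)} For every $n\geq2$, we have $\rho(n)\leq4\lfloor\log_2n\rfloor-1$. This bound is met by a system with leading tensor $\mathcal{E}$ and a single essential component.

{\rm (ii)} For every $\delta>0$, the integers $n$ with $\rho(n)<(\frac12-\delta)\log_2n$ form a set of density zero.

{\rm (iii)} If $n=2^j-j$ with $j\geq2$, then $\rho(n)\geq j>\log_2n$.
\end{theorem}

\begin{proof}
By Corollary \ref{equal} and Theorem \ref{realize}\,(i), it suffices to prove the estimates for $e(n)$.

(i) For $2\leq n\leq7$, use $e(n)\leq n$. Lemma \ref{product} and Proposition \ref{blocks} give
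$$e(n)\leq e(n-2^j)+2\qquad\text{whenever }j\geq2\text{ and }n\geq2^{j+1}.$$
If $2^{j+1}\leq n<2^{j+2}$, one or two applications of this inequality lead to an integer in $[2^j,2^{j+1})$, at a cost of at most $4$. The assertion follows by induction on $j$.

(ii) We may assume that $\delta<1/2$. Suppose that $n\leq2^J$ and $r=e(n)<(\frac12-\delta)\log_2n$. By Lemma \ref{arith}, the integer $n+r-2<2^{J+1}$ has at most $(\frac12-\delta)(J+1)$ ones in its binary expansion. By Hoeffding's inequality, there are at most $2^{J+1}\exp(-2\delta^2(J+1))$ such integers. There are at most $J$ choices for $r$. Hence the number of such $n$ is $o(2^J)$.

(iii) Suppose that $r=e(n)<j$, and put $a=j+1-r$. Then $2\leq a\leq j$ and $n+r-2=(2^j-1)-a$. Since $\alpha(a)<a$ for $a\geq2$, we obtain
$$\alpha(n+r-2)=j-\alpha(a)>j-a=r-1 .$$
This contradicts Lemma \ref{arith}.
\end{proof}

Applying Theorem \ref{realize}\,(ii) to a manifold that attains $e(n-1)$ gives a version without inessential solutions.

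\begin{corollary}\label{global}
For every $n\geq3$, there is a system \eqref{GTE} in $n$ variables that has a positive semidefinite leading tensor, satisfies \eqref{infty}, has a nonempty connected solution set, and for some $c>0$ satisfies
$$\|F(x)\|\geq c\,\dist(x,\SOL)\quad\text{on }\R^n,\qquad{\rm rank}\,F'(x)\leq4\log_2n\quad\text{on }\SOL .$$
\end{corollary}

By Corollary \ref{lower}, the lower bounds in Theorem \ref{main} also apply to every system that satisfies \eqref{infty} and a global error bound. The rank in Corollary \ref{global} is therefore optimal up to a constant factor for almost all $n$.

\begin{remark}
For $n=1,\ldots,7$, the values of $\rho(n)$ are $1,2,3,2,3,4,3$. The lower bounds follow from \eqref{binary}. The upper bounds come from a point for $n\leq3$ and from Example \ref{veronese} for $n=4,5,6$. For $n=7$, apply Lemma \ref{product} with $M=\RP^2$, $c=1$ and $p=4$. In particular, $\rho$ is not monotone.
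\end{remark}

\section{Conclusion}\label{Concl}

In this paper, we studied GTEs that have both a leading \Zp-tensor and a local error bound. If the error bound holds at all solutions, the solution set is a closed manifold with odd Euler characteristic, and every such manifold occurs for some order and dimension. If it holds on the essential components, the Jacobian rank on one of them is at least the topological number $e(n)$. This bound is attained when the order is unrestricted. It is at most $4\log_2n$ for every $n\geq2$, and it has logarithmic order for almost all $n$.

Three questions remain. First, our constructions give no bound on the order $m$, and for fixed $m$ the least rank may be much larger. Second, condition \eqref{binary} is weak when $n$ is a power of two, and we do not know whether $\rho(n)$ tends to infinity along all integers. Third, we have not shown that logarithmic rank is possible when the leading tensor is a \Zp-tensor and the error bound is also required at the inessential solutions. Corollary \ref{global} achieves this only with a positive semidefinite leading tensor.

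\end{document}
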